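# A Short Proof of the Welfare Bound for Contracts with Intermediate States

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-stage delegation model of Zhang and Fang, a principal observes an intermediate state before the final outcome. With $S$ states, $N_1$ initial actions and $N_2$ final actions, their main bound says that welfare is at most $O(SN_1N_2)$ times the profit of the best standard contract. We prove this bound with constant $1$ by integrating a single inequality, without ordering, grouping or counting the agent's breakpoints. The assumptions are the usual ones: non-negative rewards and costs, a free action at every decision, and ties broken for the principal. We also give short proofs of their five separation theorems, using three explicit instances. An appendix lowers the general factor to $O(N_1+SN_2\log(2N_1))$ by a separate argument.

**Keywords:** Contract Design

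## 1 Introduction

A principal who cannot see an agent's effort has to pay by results. The agent then keeps part of the surplus or chooses an inefficient action, so the principal's profit can fall well short of the welfare that the task could create.

In many tasks, however, the principal sees something before the result arrives, such as a prototype or an interim test. Zhang and Fang [11] model this by an intermediate state between two hidden actions. They ask how much the principal gains by paying on that state (the *pay-halfway* contract) or by stopping there (the *terminate-halfway* contract). Their answer consists of a welfare bound that limits every such gain, together with instances in which the gain is large.

Their proof of the welfare bound follows the agent's best response as the share $\alpha$ of a linear contract grows. We show that this is unnecessary. If no linear contract earns more than $P$, then a path through the process that contributes reward $w$ can be used only when $1-\alpha\le P/w$. Welfare is the area under the reward curve, so each path accounts for at most $P$ of it.

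### 1.1 Main Results

In this section, we list what is proved. All statements assume the model of Section 2, in which rewards and costs are non-negative, every decision has a free action, and ties favor the principal. Theorems in the body, and Claim 1, carry their numbers from [11].

- In every two-stage process, welfare is at most $SN_1N_2$ times the profit of the best linear contract (Theorem 3.1). The same proof gives the bounds for the specialized processes (Claim 1).
- In some deterministic first-stage processes, both halfway contracts beat the best standard contract by a factor $\Omega(N_1N_2)$ (Theorems 4.2 and 5.1).
- In some stochastic first-stage processes, the terminate-halfway contract beats it by a factor $\Omega(SN_2)$ (Theorem 5.2).
- On one two-state family, paying halfway reduces the payment by an unbounded factor and earns strictly more than terminating halfway (Theorems 4.1 and 6.1).

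These statements are due to Zhang and Fang, and our contribution is their proofs. We do not revisit the equalities in their Claims 2 and 3, which have direct proofs. The sharper bound of Appendix A does not appear in [11], and nothing else here depends on it.

### 1.2 Related Works

The hidden-action model goes back to Holmström [9] and Grossman and Hart [7]. See [5] for a recent introduction.

**Contract Design Without States.** Balmaceda et al. [2] bound the welfare lost to moral hazard in terms of the number of actions. Dütting, Roughgarden and Talgam-Cohen [6] show that, with $n$ actions, a linear contract earns a $1/n$ fraction of the welfare. Their matching example has exponentially growing rewards and linearly growing welfare, and we use this pattern in Sections 4.1 and 5.1. The integral formula for welfare is the envelope theorem [10]. The utility curve behind it is used for contracts in [8], and the analogous area under a demand curve is familiar from pricing [1].

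**Contracts with Combinatorial Actions.** The arguments closest to ours concern an agent who picks a subset of $n$ elements. Dütting, Ezra, Feldman and Kesselheim [4, Proposition 7.1] bound the ratio of welfare to profit by $n$ for subadditive rewards and additive costs. Deng, Li and Liu [3, Lemma 5] obtain the same ratio for monotone subadditive rewards and arbitrary non-negative costs. Their lemma would also imply Theorem 3.1, after encoding a profile as a set of paths and making other non-empty sets prohibitively costly. The idea of charging at most the optimal profit to each element belongs to these two papers.

**Comparison of the Proofs.** The proof in [11] sorts the breakpoints, bounds the welfare gained at each one, telescopes, and counts the breakpoints by a nested argument over the two stages. The proof in [3] integrates along the envelope, cuts it into epochs at the first appearances of new elements, partitions the elements into blocks, and exchanges two sums. We keep only the integral. The remaining steps are replaced by inequality (2) below, whose cutoffs depend only on the optimal profit and on the weight of a single path. We use neither paper's results, and Remark 1 shows that the same inequality also proves the upper bound of [3].

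## 2 Setup

In this section, we recall the model of [11].

### 2.1 Model

The agent takes one of $N_1$ initial actions $i$, pays $c_i\ge0$, and reaches state $s\in[S]$ with probability $F_{i,s}$. There she takes one of $N_2$ final actions $j$ and pays $c^s_j\ge 0$. This action draws an outcome $m$ from a finite set, and the principal receives $r_m\ge0$. Let $R^s_j$ be the expected reward of action $j$ at state $s$. Some initial action has cost zero, as does some final action at each state.

A profile $\boldsymbol a=(i,j_1,\dots,j_S)$ has expected reward and cost

$$R_{\boldsymbol a}=\sum_s F_{i,s}R^s_{j_s},\qquad c_{\boldsymbol a}=c_i+\sum_sF_{i,s}c^s_{j_s}.$$

The maximal welfare is $\mathrm{WEL}=\max_{\boldsymbol a}(R_{\boldsymbol a}-c_{\boldsymbol a})$.

### 2.2 Contracts and Agent's Behavior

There are four kinds of contract.

- A **standard** contract pays $t_m\ge0$ on outcome $m$.
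- A **linear** contract is a standard contract with $t_m=\alpha r_m$ for some $\alpha\in[0,1]$.
- A **pay-halfway** contract adds a non-negative payment at each state to a standard contract.
- A **terminate-halfway** contract adds a set of terminated states to a standard contract. At these states there is no final action, reward or payment.

The agent maximizes expected payment minus expected cost, and breaks ties for the principal. Profit is expected reward minus expected payment. The best profits in the four classes are $\text{OPT-Standard}$, $\text{OPT-Linear}$, $\text{OPT-Pay}$ and $\text{OPT-Terminate}$.

All four are at most $\mathrm{WEL}$. Indeed, the free actions give the agent non-negative utility, so profit is at most the welfare actually generated. Replacing a termination by a free final action does not lower that welfare.

### 2.3 Specialized Two-stage Delegation Process

A process is **deterministic first-stage** if every initial action leads to a single state with probability one. It is **stochastic first-stage** if $N_1=1$.

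## 3 Upper Bound Results

In this section, we prove the main theorem. By Section 2.2, it also limits the advantage of either halfway contract over a standard one.

**Theorem 3.1.** *Every two-stage delegation process satisfies*

$$\mathrm{WEL}\le SN_1N_2\cdot\text{OPT-Linear}\le SN_1N_2\cdot\text{OPT-Standard}.$$

*Proof.* Let $P=\text{OPT-Linear}$, and let $R(\alpha)$ be the expected reward of the profile chosen under the linear contract $\alpha$. The agent's utility $\max_{\boldsymbol a}(\alpha R_{\boldsymbol a}-c_{\boldsymbol a})$ is continuous and piecewise linear in $\alpha$, with slope $R(\alpha)$ wherever it is differentiable. It equals $0$ at $\alpha=0$ and $\mathrm{WEL}$ at $\alpha=1$. Hence

$$\mathrm{WEL}=\int_0^1R(\alpha)\,d\alpha. \tag{1}$$

Give each path $p=(i,s,j)$ the weight $w_p=F_{i,s}R^s_j\ge0$. Then $R(\alpha)$ is the total weight of the paths $(i,s,j_s)$ in the chosen profile. Each of these paths satisfies $(1-\alpha)w_p\le(1-\alpha)R(\alpha)\le P$, so

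$$R(\alpha)\le\sum_p w_p\,\mathbf 1\big[(1-\alpha)w_p\le P\big]. \tag{2}$$

If $w_p>0$, the $p$-th term equals $w_p$ on an interval of length at most $P/w_p$ and vanishes elsewhere. Thus each of the $SN_1N_2$ terms has integral at most $P$. Finally, $P\le\text{OPT-Standard}$ because linear contracts are standard. ∎

**Claim 1.** *(1) In a deterministic first-stage process, $\mathrm{WEL}\le\min\{S,N_1\}\,N_2\cdot\text{OPT-Linear}$. (2) In a stochastic first-stage process, $\mathrm{WEL}\le SN_2\cdot\text{OPT-Linear}$.*

*Proof.* In the first case, the reward of every profile is one of the numbers $R^s_j$ with $s$ reachable. There are at most $\min\{S,N_1\}N_2$ such numbers, and (2) holds with them as the weights. The second case is Theorem 3.1 with $N_1=1$. ∎

**Remark 1.** Suppose instead that the agent picks a subset of $n$ elements, with a monotone subadditive reward $f$ and a non-negative cost, both zero on the empty set. Give element $e$ the weight $w_e=f(\{e\})$. By subadditivity, $R(\alpha)$ is at most the total weight of the chosen set. By monotonicity, each chosen element has $(1-\alpha)w_e\le P$. So (1) and (2) hold, and they give the bound $\mathrm{WEL}\le nP$ of [3, Lemma 5].

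## 4 Pay-halfway Contract

In this section, we show that paying on a state can be much cheaper than paying on an outcome. Both instances have two outcomes, *failure* with reward $0$ and *success* with reward $r$. A standard contract pays $t_0$ and $t_1$ on them, respectively.

**Theorem 4.1.** *For every $r\ge8$ there is a process whose welfare-maximizing profile is incentivized by a pay-halfway contract with expected payment $1$, while the cheapest standard contract that incentivizes it has expected payment $(r-2)/2$.*

*Proof.* There are two states, each with a single free final action. The *high* state succeeds surely, and the *low* state succeeds with probability $1-4/r$. The free initial action leads to the low state. The other initial action, *effort*, costs $1$ and leads to each state with probability $1/2$. The two rewards are $r-4$ and $r-2$, so effort maximizes welfare.

Paying $2$ at the high state makes the agent indifferent. The tie goes to effort, with expected payment $1$ and profit $r-3$.

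Effort raises the probability of success by only $2/r$. A standard contract that incentivizes it therefore has $t_1-t_0\ge r/2$ and pays at least $(1-2/r)\,r/2=(r-2)/2$. The contract $(0,r/2)$ attains this. ∎

### 4.1 Results in Specialized Delegation Process

The next instance matches Claim 1(1) up to a constant factor.

**Theorem 4.2.** *For all $N_1,N_2\ge1$ there is a deterministic first-stage process with $N_1+1$ states, $N_1+1$ initial actions and $N_2+1$ final actions in which*

$$\text{OPT-Pay}=N_1N_2+1\qquad\text{and}\qquad\text{OPT-Standard}\le2.$$

*Proof.* Let $n=N_1N_2$ and $r=2^{n+1}$. Initial action $s$ leads to state $s$.

- For $s\le N_1$, initial action $s$ is free. State $s$ has a free action that surely fails. For each integer $k$ with $(s-1)N_2<k\le sN_2$, it also has an action with expected reward $2^k$ and cost $2^k-k$.
- Initial action $N_1+1$ costs $r-(n+1)$. All final actions at its state are free and surely succeed.

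In effect, the agent chooses a level $k\in\{0,\dots,n+1\}$ with welfare $k$ and reward $\rho_k$, where $\rho_0=0$ and $\rho_k=2^k$ for $k\ge1$.

Paying $r-(n+1)$ at state $N_1+1$, and nothing else, gives the agent utility zero at the top level and at most zero elsewhere. The profit is $n+1=\mathrm{WEL}$.

Now fix a standard contract and put $\beta=1-(t_1-t_0)/r$. Level $k$ gives the agent $t_0+k-\beta\rho_k$ and gives the principal $\beta\rho_k-t_0$. The profit is not positive if $k=0$ or $\beta\le0$. Otherwise, since the agent weakly prefers level $k$ to level $k-1$, we have

$$\beta\rho_k\le2\beta(\rho_k-\rho_{k-1})\le2.\qquad∎$$

## 5 Terminate-halfway Contract

In this section, we show that termination helps in both specialized processes.

### 5.1 Results in Specialized Delegation Process

The deterministic case needs no new instance.

**Theorem 5.1.** *In the process of Theorem 4.2, $\text{OPT-Terminate}=N_1N_2+1$, while $\text{OPT-Standard}\le2$.*

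*Proof.* Terminate at every state except $N_1+1$, and pay $r-(n+1)$ on success only. Every initial action gives the agent utility zero, so she takes the last one. The profit is $n+1=\mathrm{WEL}$. ∎

For the stochastic case we borrow an idea from [11]: a worthless outcome certifies effort at some states but is produced for free at others. One such outcome turns out to suffice, and no limiting argument is needed. The instance matches Claim 1(2) up to a constant factor.

**Theorem 5.2.** *For all $S,N_2\ge1$ there is a stochastic first-stage process with $2S+1$ states and $N_2+1$ final actions in which*

$$\text{OPT-Terminate}=\frac{SN_2}{2S+1}\qquad\text{and}\qquad\text{OPT-Standard}\le\frac4{2S+1}.$$

*Proof.* The outcomes are failure, success with reward $r=2^{SN_2+2}$, and a *signal* with reward $0$. The initial action is free and leads to a uniformly random state.

- Each *working* state $s\le S$ has actions $j=0,\dots,N_2$. Action $j$ has expected reward $\rho_{s,j}$ and cost $c^s_j=\rho_{s,j}-j$, where $\rho_{s,0}=0$ and $\rho_{s,j}=2^{(s-1)N_2+j}$ for $j\ge1$.
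- At a working state, action $N_2$ produces the signal with probability $c^s_{N_2}/r$, and the other actions never do. Success and signal each have probability at most $1/4$, and the remaining probability goes to failure.
- The other $S+1$ states are *traps*, where every action is free and surely produces the signal.

Terminate at the traps and pay $r$ on the signal only. At each working state this exactly reimburses action $N_2$ and pays nothing for the others. The principal earns $N_2$ there, so the profit is $SN_2/(2S+1)=\mathrm{WEL}$.

Now fix a standard contract paying $t_0,t_1,t_2$ on failure, success and signal, and put $\beta=1-(t_1-t_0)/r$. At a working state, an action $j$ with signal probability $q$ gives the agent

$$t_0+j-\beta\rho_{s,j}+(t_2-t_0)q$$

and gives the principal $\beta\rho_{s,j}-(1-q)t_0-qt_2\le\beta\rho_{s,j}$. If $\beta\le0$, no state yields positive profit, so assume $\beta>0$. If the agent chooses $j\ge1$, she weakly prefers it to $j-1$, which never produces the signal. Hence

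$$\beta\rho_{s,j}\le2\beta(\rho_{s,j}-\rho_{s,j-1})\le2(1+t_2/4).$$

The non-zero rewards chosen at the working states are distinct powers of two, so their sum is at most twice the largest. The profits at these states therefore add up to at most $4+t_2$. Each trap loses $t_2$, so the sum over all $2S+1$ states is at most $4$. ∎

**Remark 2.** It matters that welfare starts from $1$ at every working state. In the instance given for this theorem in [11], the cheapest costly action at state $S$ has welfare $SN_2+1$. A linear contract that just covers its cost earns at least $(SN_2+1)/(2S+1)\ge N_2/3$, so that instance must be adjusted when $N_2$ is large. The construction above gives the stated ratio for all $S$ and $N_2$.

## 6 Relationship Between Pay-halfway and Terminate-halfway Contract

In this section, we confirm that termination cannot always replace a halfway payment.

**Theorem 6.1.** *In the process of Theorem 4.1, $\text{OPT-Terminate}<\text{OPT-Pay}$.*

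*Proof.* We saw that $\text{OPT-Pay}\ge r-3$. Consider any terminate-halfway contract.

- If the agent takes the free initial action, the reward is at most $r-4$.
- If she exerts effort and some state is terminated, the reward is at most $r/2$.
- If she exerts effort and no state is terminated, Theorem 4.1 bounds the profit by $(r-2)/2$.

Since $r\ge8$, the profit is at most $r-4$ in each case. ∎

## 7 Conclusion

The welfare bound for two-stage delegation rests on two facts. Welfare is the area under the reward curve, and a path of weight $w$ can be used only on an interval of length at most $\text{OPT-Linear}/w$. The resulting bounds are tight up to constants for the two specialized processes. For general processes, Appendix A shows that the product $SN_1N_2$ can be improved. We leave open whether the logarithm in that improvement is necessary.

## References

[1] M.-F. Balcan, A. Blum and Y. Mansour. Item pricing for revenue maximization. *EC*, 2008.

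[2] F. Balmaceda, S. R. Balseiro, J. R. Correa and N. E. Stier-Moses. Bounds on the welfare loss from moral hazard with limited liability. *Games and Economic Behavior* 95:137–155, 2016.

[3] X. Deng, H. Li and C. Liu. Approximating combinatorial contracts with arbitrary costs. arXiv:2609.35803, 2026.

[4] P. Dütting, T. Ezra, M. Feldman and T. Kesselheim. Multi-agent combinatorial contracts. *SODA*, 2025. arXiv:2405.08260.

[5] P. Dütting, M. Feldman and I. Talgam-Cohen. An introduction to contract theory for computer scientists. arXiv:2610.17336, 2026.

[6] P. Dütting, T. Roughgarden and I. Talgam-Cohen. Simple versus optimal contracts. *EC*, 2019. arXiv:1808.03713.

[7] S. J. Grossman and O. D. Hart. An analysis of the principal-agent problem. *Econometrica* 51(1):7–45, 1983.

[8] G. Guruganesh, J. Schneider and J. Wang. Contracts under moral hazard and adverse selection. *EC*, 2021. arXiv:2010.06742.

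[9] B. Holmström. Moral hazard and observability. *Bell Journal of Economics* 10(1):74–91, 1979.

[10] P. Milgrom and I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica* 70(2):583–601, 2002.

[11] Y. Zhang and Z. Fang. The power of information for intermediate states in contract design. arXiv:2604.15636, 2026.

## A Sharper Upper Bound

In this appendix, we use (1) together with the breakpoints of the final actions to reduce the dependence on $N_1$.

**Theorem A.1.** *Every two-stage delegation process satisfies*

$$\mathrm{WEL}\le2\big(N_1+SN_2\ln(2N_1)\big)\cdot\text{OPT-Linear}.$$

*Proof.* Let $P=\text{OPT-Linear}$ and $L=2N_1$, and index linear contracts by $\delta=1-\alpha$. Let $\rho^s(\delta)$ be the largest reward among the agent's best final actions at state $s$. This function is monotone and takes at most $N_2$ values. So the set $B$ of discontinuities of $\rho^1,\dots,\rho^S$ has at most $SN_2$ points.

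Put $\rho_i=\sum_sF_{i,s}\rho^s$, and let $U_i(\delta)$ be the agent's best utility when she starts with action $i$. As in (1), we have $\int_0^x\rho_i=U_i(0)-U_i(x)$. If she chooses $i$ at some $\delta>0$, then $R(1-\delta)=\rho_i(\delta)$ by tie-breaking.

Call $\delta\in(0,1]$ *near* if $[\delta,L\delta]$ meets $B$, and *far* otherwise. The near points lie in the intervals $[b/L,b]$ with $b\in B$ and $b>0$. Since $R(1-\delta)\le P/\delta$, they contribute at most $SN_2P\ln L$ to (1).

For each initial action $i$ that is ever optimal for the agent, let $\delta_i$ be the largest $\delta\in[0,1]$ at which it is optimal. Then $\delta_i\rho_i(\delta_i)\le P$ by tie-breaking. Also $U_i(\delta_i)\ge0$ and $U_i(0)\le\mathrm{WEL}$, so $\int_0^{\delta_i}\rho_i\le\mathrm{WEL}$.

If $i$ is chosen at a far point $\delta$, then $\delta\le\delta_i$ and $\rho_i$ is constant on $[\delta,\min\{L\delta,\delta_i\}]$. These points therefore contribute at most

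$$\int_0^{\delta_i}\rho_i\big(\min\{L\delta,\delta_i\}\big)\,d\delta\le\frac1L\int_0^{\delta_i}\rho_i+\delta_i\rho_i(\delta_i)\le\frac{\mathrm{WEL}}L+P.$$

Summing over $i$ and adding the near points gives

$$\mathrm{WEL}\le SN_2P\ln L+N_1P+\tfrac12\mathrm{WEL},$$

which rearranges to the stated bound. ∎
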